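# Asymptotically Exact Worst-Case Error Bounds for Mean Field Multi-Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-assignment problem selects $k$ pairs between $N_1$ agents and $N_2\ge N_1$ tasks, with bounds on how often each agent and each task is used. Koehl and Orland relax it at inverse temperature $\beta$. For a unique optimum with cost gap $\Delta$, they bound the entrywise error of the mean field matrix by $O(N_1N_2/(\beta\Delta))$. We bound it by $4\varepsilon$, where $\varepsilon=\exp((2\ln\Pi-\beta\Delta)/(2N_1+2))$ and $\Pi$ is the largest product of $N_1$ positive integers with sum $N_2$. For $N_1\ge2$ and $N_2\le k\le N_1N_2-N_2$, the worst error over all costs and bounds is $(1+o(1))\min(1,\varepsilon)$. This holds as $\varepsilon\to0$, and also uniformly in the temperature as $N_1$ and $N_2/N_1$ tend to infinity. In the latter limit, the worst-case threshold for exact rounding is $\beta\Delta=2N_1\ln(2N_2/N_1)+o(N_1)$. For all $1\le k<N_1N_2$, we determine up to absolute constant factors the worst entrywise error and the worst excess energy, capped at $\Delta$. The bound $4\varepsilon$ and the energy bound extend to degenerate problems, with the fractional optimum of largest entropy as the limit.

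**Keywords:** assignment problems; mean field approximation; entropic regularization; network flows

## 1. Introduction

Assignment problems ask for the cheapest way to pair agents with tasks [1]. In many applications an agent may take several tasks, a task may need several agents, and the total number of pairs is prescribed. Koehl and Orland [2] treat all these variants with one finite temperature model. They compute a fractional matrix $\overline G_\beta$ from saddle point equations, increase $\beta$, and round.

Their main guarantee ([2], Theorems 3 and 4) compares $\overline G_\beta$ and its cost $U_\beta$ with the optimal matrix $G^*$ and the optimal cost $U^*$:

$$U_\beta-U^*\le\frac A\beta,\qquad \max_{i,j}|\overline G_\beta(i,j)-G^*(i,j)|\le\frac{A}{\beta\Delta}.\tag{1}$$

Here $A$ is $N_1N_2\ln2$ plus a nonnegative term for each agent and each task. The second inequality assumes a unique optimum, separated by $\Delta$ from the next best cost. It guarantees correct rounding once $\beta\Delta>2A$. Bounds of this form go back to work on the balanced problem [3,4].

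Exponential convergence is known for linear programs penalized by the Shannon entropy. Cominetti and San Martín [5] proved it asymptotically. Sharify, Gaubert and Grigori [6] obtained it, with an unspecified rate, for possibly degenerate balanced assignments. Weed [7] bounded the excess cost by $\Delta\exp((R_1+R_H-\beta\Delta)/R_1)$ when $\beta\Delta\ge R_1+R_H$, where $R_1$ and $R_H$ are the $\ell_1$ radius and the entropic radius of the feasible set. Müller, Çaycı and Montúfar [8] improved the rate to the least slope of an edge leaving the optimum, and also treated multiple optima.

When all row and column sums are prescribed, the results of [7,8] apply to the model of [2] through the pair $(G,1-G)$. Then $R_1=N_1N_2$, so the bound of [7] again needs $\beta\Delta\ge N_1N_2$. The bound of [8] gives a rate of at least $\Delta/(2N_1)$, but it holds after a burn-in and its prefactor grows as a power of $\beta$. Neither determines the worst-case error, or the temperature at which rounding becomes safe.

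In this paper, we allow arbitrary integer bounds on the row and column sums, and we

- Find the worst-case entrywise error, including its leading constant, when $N_1\ge2$ and $N_2\le k\le N_1N_2-N_2$, both at low temperature and for many agents with many tasks per agent;
- Deduce the first two terms of the rounding threshold in the second limit;
- Determine, for all $N_1,N_2,k$ and up to absolute constants, the worst entrywise error for a unique optimum and the worst excess energy capped at $\Delta$;
- Give explicit bounds for degenerate problems without perturbing the costs.

Our approach is to regard $\overline G_\beta-G^*$ as a circulation in which every cycle is expensive. Such a circulation has little entropy, because its cheap paths are determined by their vertex sets. We use standard facts on flows [9] and entropy [10]. The variational link between the entropy of a circulation and weighted sums over walks is classical (see [11], Section 6), and entropy-regularized circulations are used in [12] for the minimum mean cycle problem. Our worst-case instances thicken the long cycle that underlies Weed's lower bound ([7], Theorem 2).

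Section 2 sets up the model. Sections 3 and 4 state the results for generic and degenerate problems, and Section 5 gives examples. The main proofs are in the appendices.

## 2. A Network Formulation of the Assignment Problem

### 2.1. Constraints and Gap

After a transposition if needed, let $N_1\le N_2$, and let $1\le k<N_1N_2$ be an integer. An *instance* consists of a real $N_1\times N_2$ cost matrix $C$ and integer bounds $0\le p_{min}(i)\le p_{max}(i)\le N_2$ and $0\le q_{min}(j)\le q_{max}(j)\le N_1$. Let $\mathcal U$ be the set of matrices $G$ with entries in $[0,1]$ such that

$$p_{min}(i)\le\sum_jG(i,j)\le p_{max}(i),\quad q_{min}(j)\le\sum_iG(i,j)\le q_{max}(j),\quad\sum_{i,j}G(i,j)=k.$$

We assume that $\mathcal U$ is nonempty. Its binary elements are the *assignments*, and $\mathcal U$ is their convex hull ([2], Theorem A2).

Put $U(G)=\sum_{i,j}C(i,j)G(i,j)$ and $U^*=\min_{\mathcal U}U$. Throughout, the instance has *gap at least* $\Delta>0$: every non-optimal assignment costs at least $U^*+\Delta$. It is *generic* if there is only one optimal assignment $G^*$.

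We form a network whose vertices are the rows, the columns, and two *hubs* $s,t$. It has *entry edges* $i\to j$ and *hub edges* $s\to i$ and $j\to t$. A matrix $G$ gives each edge $e$ a value $G_e$, which is respectively an entry, a row sum or a column sum. The constraints confine $G_e$ to an interval $[l_e,u_e]$ with integer ends. The network is bipartite, with sides

$$V_1=\{\text{rows}\}\cup\{t\},\qquad V_2=\{\text{columns}\}\cup\{s\}.$$

Its signed circulations correspond exactly to the matrices whose entries sum to zero.

### 2.2. The Mean Field Solution

Let $g_e$ be the derivative of $\theta\mapsto\ln\sum_{m=l_e}^{u_e}\exp(m\theta)$. The saddle point equations of [2] are

$$\begin{gathered}G(i,j)=\frac1{1+\exp\big(\beta(C(i,j)+\lambda_i+\mu_j+x)\big)},\\ G_{si}=g_{si}(\beta\lambda_i),\qquad G_{jt}=g_{jt}(\beta\mu_j),\qquad\sum_{i,j}G(i,j)=k.\end{gathered}\tag{2}$$

Define

$$\varphi_e(y)=\sup_\theta\Big(\theta y-\ln\sum_{m=l_e}^{u_e}\exp(m\theta)\Big),\qquad\Phi(G)=\sum_e\varphi_e(G_e).$$

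If $l_e<u_e$, then $\varphi_e$ is continuous and strictly convex on $[l_e,u_e]$, and symmetric about the midpoint. Its derivative is $g_e^{-1}$, with infinite limits at the ends. If $l_e=u_e$, then $\varphi_e(l_e)=0$. The quantity $-\Phi$ is the mean field entropy.

The next statement is the usual maximum entropy duality; see [13] for prescribed row and column sums.

**Proposition 1.** *For $\beta>0$, the function $\beta U+\Phi$ has a unique minimizer $\overline G_\beta$ on $\mathcal U$. Every matrix that solves (2) equals $\overline G_\beta$.*

**Proof.** See Appendix A. □

We take this as the definition of $\overline G_\beta$, since it also makes sense when (2) has no finite solution. We write $U_\beta=U(\overline G_\beta)$. Let $\overline G_\infty$ be the unique minimizer of $\Phi$ on the optimal face $\{G\in\mathcal U:U(G)=U^*\}$, and put

$$E_\beta=\max_{i,j}|\overline G_\beta(i,j)-\overline G_\infty(i,j)|.$$

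For a generic instance $\overline G_\infty=G^*$, so $E_\beta$ is the error bounded in (1).

## 3. Bounding the Error for Generic Assignment Problems

### 3.1. The Worst-Case Error of the Assignment Matrix

Let $\rho=\lfloor N_2/N_1\rfloor$, and write $N_2=w_1+\dots+w_{N_1}$ with each $w_r\in\{\rho,\rho+1\}$. Define

$$\Pi=\prod_{r=1}^{N_1}w_r,\qquad\varepsilon=\exp\Big(\frac{2\ln\Pi-\beta\Delta}{2N_1+2}\Big).$$

**Theorem 1.** *If a generic instance has $E_\beta\ge\delta>0$, then*

$$\beta\Delta\le2\ln\Pi+4N_1\ln\big(\delta^{-1/2}+\rho^{-1/2}\big)+4\ln\big(\delta^{-1/2}+\delta^{1/2}\big).\tag{3}$$

*In particular, $E_\beta\le4\varepsilon$ for every $\beta>0$.*

**Proof.** See Appendix B. □

**Theorem 2.** *Let $N_1\ge2$, $N_2\le k\le N_1N_2-N_2$ and $0<\delta<1$. If*

$$\beta\Delta<2\ln\Pi+2N_1\ln\big(\delta^{-1}-\rho^{-1}\big)+2\ln\big(\delta^{-1}-1\big),\tag{4}$$

*then some generic instance with gap at least $\Delta$ has $E_\beta>\delta$. It can be chosen with positive costs and with (2) solvable.*

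**Proof.** See Appendix C. □

Fix $N_1,N_2,k$, and let $\mathcal E$ be the supremum of $E_\beta$ over generic instances with gap at least $\Delta$. The *rounding threshold* $T$ is the least nonnegative number such that $\beta\Delta>T$ forces $E_\beta<1/2$ for all such instances.

**Corollary 1.** *Let $N_1\ge2$ and $N_2\le k\le N_1N_2-N_2$. Then*

$$\mathcal E=(1+o(1))\min(1,\varepsilon)$$

*along every sequence of parameters with $\varepsilon\to0$, and along every sequence with $N_1\to\infty$ and $N_2/N_1\to\infty$. Moreover,*

$$2N_1\ln\big(2-\rho^{-1}\big)\le T-2\ln\Pi\le4N_1\ln\big(\sqrt2+\rho^{-1/2}\big)+2\ln\tfrac92,\tag{5}$$

*and therefore*

$$T=2N_1\ln\frac{2N_2}{N_1}+O\Big(1+N_1\sqrt{N_1/N_2}\Big).$$

**Proof.** Put $\nu=N_1/(N_1+1)$. Inequalities (3) and (4) read, respectively,

$$\delta\le\varepsilon\big(1+\sqrt{\delta/\rho}\big)^{2\nu}(1+\delta)^{2-2\nu},\qquad\delta<\varepsilon(1-\delta/\rho)^{\nu}(1-\delta)^{1-\nu}.$$

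In the first, take $\delta=E_\beta\le\min(1,4\varepsilon)$. In the second, take $\delta=(1-\eta)\min(1,\varepsilon)$ with $\eta\in(0,1)$ fixed. In both limits, the factors multiplying $\varepsilon$ tend to 1. As $\eta$ is arbitrary, this proves the first claim.

Taking $\delta=1/2$ gives (5). The last formula follows from $\rho^{N_1}\le\Pi\le(N_2/N_1)^{N_1}$. □

Thus, with many agents and many tasks per agent, an entry can remain almost completely wrong until $\beta\Delta$ reaches $2\ln\Pi$. Beyond that point the worst error follows a single exponential.

### 3.2. Any Number of Pairs, and the Internal Energy

Convergence can be faster when $k$ is close to $0$ or to $N_1N_2$. Define

$$\kappa=\min(k,N_1N_2-k),\quad a=\min(N_1,\kappa+1),\quad b=\min(N_2,\kappa+1),\quad L=2a+2,$$

$$M_G=N_1N_2(b/a)^{a-1},\qquad M_U=N_1N_2(b/a)^{a},$$

$$\varepsilon_G=\exp\Big(\frac{2\ln M_G-\beta\Delta}{L}\Big),\qquad\varepsilon_U=\exp\Big(\frac{2\ln M_U-\beta\Delta}{L}\Big).$$

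**Theorem 3.** *Every generic instance satisfies, for all $\beta>0$,*

$$E_\beta\le41\,\varepsilon_G,\qquad\min\Big(1,\frac{U_\beta-U^*}{\Delta}\Big)\le41\,\varepsilon_U.$$

**Proof.** See Appendix D. □

**Theorem 4.** *For all $N_1\le N_2$, $1\le k<N_1N_2$ and $\beta,\Delta>0$, there are two generic instances with gap at least $\Delta$ that satisfy, respectively,*

$$E_\beta>\frac{\varepsilon_G}{6+\varepsilon_G},\qquad\frac{U_\beta-U^*}{\Delta}>\frac{\varepsilon_U}{6+\varepsilon_U}.$$

*They can be chosen with positive costs and with (2) solvable.*

**Proof.** See Appendix E. □

The worst values of the two quantities in Theorem 3 are therefore within absolute constant factors of $\min(1,\varepsilon_G)$ and $\min(1,\varepsilon_U)$. In particular, $T=2\ln M_G+O(a)$ for every $k$.

## 4. Bounding the Error for Degenerate Assignment Problems

In [2], ties between optimal assignments are broken by a small random perturbation. This replaces $\Delta$ by a gap controlled by the size of the perturbation. The next theorem uses the gap of the original costs.

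**Theorem 5.** *For every instance, generic or not, the conclusions of Theorem 1 hold, and*

$$E_\beta\le\min\Big(1,\frac{U_\beta-U^*}{\Delta}\Big)\le41\,\varepsilon_U.$$

*At each entry on which all optimal assignments agree, the error is at most $41\varepsilon_G$.*

**Proof.** See Appendix F. □

Once $41\varepsilon_U<1$, standard flow rounding turns $\overline G_\beta$ into an optimal assignment. Indeed, no vertex meets exactly one fractional edge, so the fractional edges, if there are any, contain an undirected cycle. Push flow around it, in a direction that does not raise the cost, until an edge becomes integral. Repeating this step gives an assignment of cost below $U^*+\Delta$, which is optimal.

## 5. Examples

Take $N_1=100$ agents and $N_2=k=10^4$ tasks. Inequality (1) guarantees rounding only for values of $\beta\Delta$ above $1.38\times10^6$. By (5), the true worst-case threshold satisfies

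$$1058<T<1091.$$

The logarithm in the threshold is already needed when each task goes to exactly one agent. For $N_1\ge2$, Remark A1 gives instances of this kind on which rounding fails whenever $\beta\Delta<2(N_1-1)\ln(2\rho-1)$.

Finally, consider the $5\times8$ matrix $C_1$ of [2], with zero to four tasks per agent. Its costs are multiples of 10, so we may take $\Delta=10$, and $\Pi=8$. Whether or not the optimum is unique,

$$E_\beta\le4\sqrt2\,\exp(-5\beta/6),$$

which is below $10^{-6}$ at $\beta=19$. The quantity $A/(\beta\Delta)$ reaches that value near $\beta=3.6\times10^6$.

## 6. Conclusions

For generic multi-assignment problems with $N_1\ge2$ and $N_2\le k\le N_1N_2-N_2$, we have found the worst-case error with its leading constant in two limits. For all other sizes we have found it up to a constant factor. With a fixed number of agents, the value of $\beta\Delta$ that guarantees rounding grows only logarithmically with the number of tasks.

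The lower bounds concern the worst case over costs and constraints, and individual instances may converge faster. We have not determined the leading constant of $T$ when $N_2/N_1$ stays bounded, nor the best constants in Theorem 3.

## Appendix A. The Variational Principle and Its Cycles

**Proof of Proposition 1.** The function is continuous and strictly convex on a compact convex set, so it has a unique minimizer. Let $G$ solve (2). Along a feasible direction $F$, the derivative at $G$ is

$$\beta\sum_{i,j}F(i,j)\big[C(i,j)-(C(i,j)+\lambda_i+\mu_j+x)+\lambda_i+\mu_j\big]=-\beta x\sum_{i,j}F(i,j)=0.$$

The formula also holds when a row or column sum is prescribed, because $F$ then sums to zero on that line. Convexity finishes the proof. □

For $X\in\mathcal U$, let $D(X)$ be the digraph formed by the edges on which $\overline G_\beta$ and $X$ differ. An edge keeps its direction if $\overline G_\beta$ is larger there, and is reversed otherwise. Then $f_e=|(\overline G_\beta-X)_e|$ is a positive circulation on $D(X)$.

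An arc $i\to j$ has cost $C(i,j)$, an arc $j\to i$ has cost $-C(i,j)$, and hub arcs have cost zero. We write $c(\cdot)$ for the cost of a walk or flow, so that $c(f)=U_\beta-U(X)$. We write $f_v$ for the flow leaving a vertex $v$.

A *cycle* is always simple and directed. It has at most four hub arcs. Every nonnegative circulation is a nonnegative combination of cycles in its support, with integer coefficients if it is integral [9].

**Lemma A1.** *Let $f'=\sum_\Gamma\alpha_\Gamma\mathbf 1_\Gamma\le f$ be a nonnegative combination of cycles of $D(X)$, with $\sum_\Gamma\alpha_\Gamma\le\delta$. Then*

$$\beta c(f')\le\sum_ef'_e\ln\frac1{f'_e}+4\delta\ln(1+\delta).$$

**Proof.** Let $F'$ be the signed circulation corresponding to $f'$. For $0\le\eta\le1$, each edge value of $\overline G_\beta-\eta F'$ lies between those of $X$ and $\overline G_\beta$, so this matrix is in $\mathcal U$. Hence the right derivative of $\beta U+\Phi$ at $\eta=0$ is nonnegative. The energy contributes $-\beta c(f')$ to it.

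Consider an arc with $f'_e>0$ that kept its direction, and put $y=(\overline G_\beta)_e\ge l_e+f'_e$. It contributes $-f'_e\varphi_e'(y)$. For an entry edge,

$$-\varphi_e'(y)=\ln\frac{1-y}{y}\le\ln\frac1{f'_e}.$$

For a hub edge, we claim that $-\varphi'_e(y)\le\ln(1+1/f'_e)$. This is clear if $\theta=\varphi'_e(y)\ge0$. Otherwise, with $m=u_e-l_e+1$,

$$f'_e\le g_e(\theta)-l_e=\frac1{\exp(-\theta)-1}-\frac m{\exp(-m\theta)-1}\le\frac1{\exp(-\theta)-1},$$

which proves the claim. Reversed arcs obey the same bounds, by the symmetry of $\varphi_e$.

The extra term from the hub arcs is $\sum f'_e\ln(1+f'_e)$. Each of these arcs carries at most $\delta$, and together they carry at most $4\delta$. □

**Lemma A2.**

*(i) If $X$ is an optimal assignment and $\gamma$ is the signed incidence vector of a cycle of $D(X)$, then $X+\gamma$ is an assignment. The cycle therefore costs $0$ or at least $\Delta$.*

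*(ii) Every cycle of $D(\overline G_\infty)$ costs at least $\Delta$.*

**Proof.** (i) On each edge of the cycle, the integer $X_e$ is not at its bound in the direction $\gamma_e$. The bounds are integers, so $X_e+\gamma_e$ respects them.

(ii) Put $X=\overline G_\infty$ and $Y=\overline G_\beta$. Let $\Gamma$ be a cycle with signed incidence vector $\gamma$. For $0<\eta<\min_{e\in\Gamma}f_e$, both $X+\eta\gamma$ and $Y-\eta\gamma$ are in $\mathcal U$. Thus $c(\Gamma)\ge0$. Strict convexity on the edges of $\Gamma$ gives

$$\Phi(X+\eta\gamma)+\Phi(Y-\eta\gamma)<\Phi(X)+\Phi(Y).$$

If $c(\Gamma)=0$, this contradicts the definition of $X$ or that of $Y$. So $c(\Gamma)>0$.

Write $X$ as a convex combination of optimal assignments $G_1,\dots,G_n$, and consider the integral circulation

$$\zeta=\gamma+\sum_{r=1}^n(G_r-G_1).$$

Suppose that $(G_1)_e=l_e$. All terms of the sum are then nonnegative on $e$. If moreover $\gamma_e=-1$, then $X_e>l_e$, so one of those terms is at least 1. Hence $\zeta_e\ge0$. In the same way, $(G_1)_e=u_e$ implies $\zeta_e\le0$.

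Orient the edges by the sign of $\zeta$, and write $\zeta$ as a sum of cycles. Adding any one of them to $G_1$ gives an assignment, so each costs $0$ or at least $\Delta$. Their total cost is $c(\Gamma)>0$, hence it is at least $\Delta$. □

## Appendix B. Proof of Theorem 1: Upper Bound on the Assignment Matrix

We work in $D(\overline G_\infty)$ and do not use genericity. We write $H$ for Shannon entropy and $h$ for the binary entropy function, both with natural logarithms.

### Appendix B.1. A Random Path

Let $e_0$ be an entry arc with $f_{e_0}\ge\delta$, with head $v_0$ and tail $v_1$. Decompose $f$ into cycles, keep those through $e_0$, and scale them to total weight $\delta$. Delete $e_0$, and cancel cycles in the remaining flow until none is left. The result is $\delta\pi$, where $\pi$ is an acyclic unit flow from $v_0$ to $v_1$, and

$$f'=\delta(\pi+\mathbf 1_{e_0})\le f.$$

Let $P$ be the random path that starts at $v_0$ and leaves each vertex $u\ne v_1$ along the arc $e$ with probability $\pi_e/\pi_u$. By induction along a topological order, it uses each arc $e$ with probability $\pi_e$. Call the vertices of the support other than $v_0,v_1$ *interior*. Then

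$$\sum_e\pi_e\ln\frac1{\pi_e}=H(P)+\sum_{v\text{ interior}}\pi_v\ln\frac1{\pi_v}.$$

Adding $e_0$ to $P$ gives a cycle $\Gamma$, and $f'=\delta\,\mathbb E\mathbf 1_\Gamma$. Lemma A2(ii) gives $c(f')\ge\delta\Delta$. By Lemma A1,

$$\beta\Delta\le\mathbb E|\Gamma|\ln\frac1\delta+H(P)+\sum_{v\text{ interior}}\pi_v\ln\frac1{\pi_v}+4\ln(1+\delta).\tag{A1}$$

### Appendix B.2. Dividing the Vertices into Blocks

The ends of $P$ lie on opposite sides of the network. So there are at most $N_1$ interior vertices in $V_1$ and at most $N_2$ in $V_2$. The path visits equally many interior vertices on each side.

Fix a topological order of the support. Make each interior vertex of $V_1$ a block. These vertices cut the interior vertices of $V_2$ into at most $N_1+1$ intervals. If $v_0\in V_2$, the first interval is empty, because each interior vertex of $V_2$ then has an interior predecessor in $V_1$. If $v_1\in V_2$, the last interval is empty for the symmetric reason. The nonempty intervals, of which there are at most $N_1$, are the blocks of $V_2$.

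Since $P$ alternates between the sides, it visits at most one vertex of each block $B$. Let $\xi_B$ be this vertex, or a dummy symbol if $P$ misses $B$. Let $y_B$ be the probability that $P$ meets $B$. Then

$$\sum_{v\in B}\pi_v\ln\frac1{\pi_v}\le H(\xi_B)\le h(y_B)+y_B\ln|B|.$$

A path in an acyclic digraph is determined by its vertex set, so $H(P)\le\sum_BH(\xi_B)$. Also $\mathbb E|\Gamma|=2+\sum_By_B$.

### Appendix B.3. Summing over the Blocks

Put $\theta_B=\sqrt\rho$ for blocks of $V_1$, and $\theta_B=1/\sqrt\rho$ for blocks of $V_2$. The two sides are visited equally often, so $\sum_By_B\ln\theta_B=0$. Inequality (A1) therefore gives

$$\beta\Delta\le4\ln\big(\delta^{-1/2}+\delta^{1/2}\big)+2\sum_B\Big[h(y_B)+y_B\ln\frac{\theta_B|B|}{\sqrt\delta}\Big].$$

Since $h(y)+y\ln z\le\ln(1+z)$, each bracket is at most $\ln(1+\theta_B|B|/\sqrt\delta)$. This function of $|B|$ is increasing and concave, and it vanishes at 0. Its sum over the blocks of $V_2$ is thus largest when their sizes are $w_1,\dots,w_{N_1}$. The sum of all brackets is at most

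$$\sum_{r=1}^{N_1}\ln\Big[\Big(1+\sqrt{\rho/\delta}\Big)\Big(1+\frac{w_r}{\sqrt{\rho\delta}}\Big)\Big]\le\sum_{r=1}^{N_1}\ln\Big[w_r\big(\delta^{-1/2}+\rho^{-1/2}\big)^2\Big],$$

where we used $w_r\ge\rho$. This proves (3).

As $\delta\le1\le\rho$, (3) implies $\beta\Delta\le2\ln\Pi+(2N_1+2)\ln(4/\delta)$, that is, $\delta\le4\varepsilon$. □

## Appendix C. Proof of Theorem 2: Constructing Worst-Case Instances

### Appendix C.1. Prescribing the Mean Field Solution

Let $G^*$ be any binary matrix with $k$ ones. Direct each entry edge from row to column where $G^*$ is 0, and from column to row where it is 1. Direct the hub edges arbitrarily. Let $Z$ be the matrix with all entries equal to $k/(N_1N_2)$.

**Lemma A3.** *Let $f$ be a circulation on this digraph with values in $[0,1)$, and let $F$ be the corresponding signed matrix. Give each arc in the support of $f$ the length $\ell_e=\ln(1/f_e-1)$. Suppose that every cycle in the support has length greater than $\beta\Delta$.*

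*Then for all small $\eta>0$ there is a generic instance with positive costs, optimum $G^*$ and gap at least $\Delta$, for which*

$$Y=G^*+F+\eta(Z-G^*)$$

*solves (2). The error on each entry edge $e$ exceeds $f_e$, and $\beta(U_\beta-U^*)\to\sum_ef_e\ell_e$ as $\eta\to0$.*

**Proof.** For small $\eta$, the entries of $Y$ lie in $(0,1)$ and sum to $k$, and $d_e=|Y_e-G^*_e|<1$ on all edges. On entry edges, $d_e=f_e+\eta|Z_e-G_e^*|>f_e$.

Choose the bounds $l_e=\lfloor Y_e\rfloor$ and $u_e=\lceil Y_e\rceil$. Then $G^*_e$ is an end of $[l_e,u_e]$, and $l_e=u_e$ exactly when $d_e=0$. Put $\theta_e=0$ if $d_e=0$, and otherwise

$$\theta_e=\varphi_e'(Y_e)=\ln\frac{Y_e-l_e}{u_e-Y_e}.$$

Define $\beta C(i,j)=K-\theta_{ij}-\theta_{si}-\theta_{jt}$, with $K$ large enough to make all costs positive. Then $Y$ solves (2) with $\beta\lambda_i=\theta_{si}$, $\beta\mu_j=\theta_{jt}$ and $\beta x=-K$. For every $G\in\mathcal U$,

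$$\beta\big(U(G)-U(G^*)\big)=\sum_{e:\,d_e>0}|G_e-G^*_e|\ln(1/d_e-1).\tag{A2}$$

If $G\ne G^*$ is an assignment, then $G-G^*$ is a sum of arc-disjoint cycles, directed by the sign of $Y-G^*$. As $\eta\to0$, the length $\ln(1/d_e-1)$ tends to $\ell_e$ on the support of $f$, and to $+\infty$ elsewhere. For small $\eta$, every cycle therefore has length greater than $\beta\Delta$. This proves uniqueness and the gap. Taking $G=Y$ in (A2) gives the limit of the energy. □

### Appendix C.2. Necklaces

A *necklace* is a cyclic sequence of at least four disjoint nonempty vertex sets $B_r$. The sets lie alternately in $V_1$ and $V_2$, and $s,t$ do not lie in consecutive sets. For $0<\delta<1$, send the flow $\delta/(|B_r||B_{r+1}|)$ from each vertex of $B_r$ to each vertex of $B_{r+1}$. This defines a circulation. The length of each of its cycles is a positive integer multiple of

$$\Lambda=\sum_r\ln\Big(\frac{|B_r||B_{r+1}|}{\delta}-1\Big),$$

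and $\sum_ef_e\ell_e=\delta\Lambda$.

Arcs from columns to rows prescribe ones of $G^*$, and arcs from rows to columns prescribe zeros. Call the necklace *admissible* if it prescribes at most $k$ ones and at most $N_1N_2-k$ zeros. We can then complete $G^*$ to a matrix with exactly $k$ ones.

For an admissible necklace with $\Lambda>\beta\Delta$, Lemma A3 gives an instance with $U_\beta-U^*>\delta\Delta$. If two consecutive sets consist of a single row and a single column, this instance also has $E_\beta>\delta$.

**Proof of Theorem 2.** Fix a column $j_0$. Split $V_2\setminus\{j_0\}$ into sets $J_1,\dots,J_{N_1}$ of sizes $w_1,\dots,w_{N_1}$, with $s\in J_1$. List the rows as $i_1,\dots,i_{N_1}$, and take the necklace

$$j_0,\ i_1,\ J_1,\ i_2,\ J_2,\ \dots,\ i_{N_1},\ J_{N_1},\ t.$$

As $N_1\ge2$, the hubs are not in consecutive sets. Each column has one incoming arc and one outgoing arc. So at most $N_2$ ones and $N_2$ zeros are prescribed, and the necklace is admissible. Finally,

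$$\Lambda=2\ln(1/\delta-1)+2\sum_r\ln(w_r/\delta-1),$$

which is at least the right side of (4), because $w_r\ge\rho$. □

**Remark A1.** Let $k=N_2$ and $N_1\ge2$. Alternate the single rows with column sets of sizes $1,\rho,\dots,\rho$, and complete $G^*$ with exactly one 1 in each column. All column sums of $Y$ are then 1, so $q_{min}=q_{max}=1$. At $\delta=1/2$ we get $\Lambda=2(N_1-1)\ln(2\rho-1)$, as claimed in Section 5.

## Appendix D. Proof of Theorem 3: Upper Bounds for Every $k$

### Appendix D.1. The Entropy of a Circulation with Expensive Cycles

The cycles that contribute to the energy need not share an arc, so the reduction to an acyclic flow is not available. We use the following lemma instead.

**Lemma A4.** *Let $f$ be a nonzero nonnegative circulation on a finite simple digraph. Suppose that every cycle in its support costs at least $\Delta>0$. Then, for all positive vertex weights $z_v$,*

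$$\sum_{e=(u,v)}f_e\ln\frac{f_u}{f_e}\le\sum_vf_v\ln\frac2{z_v}+\frac{c(f)}\Delta\sum_vz_v.$$

**Proof.** Restrict to the support. There is no negative cycle, so adding a potential difference makes all arc costs nonnegative [9]. This changes neither $c(f)$ nor the cost of any closed walk.

Call a walk *cheap* if it costs less than $\Delta/2$. A single vertex counts as a cheap walk. A cheap walk repeats no vertex. Two different cheap walks cannot have the same vertex set: otherwise they would visit some pair of vertices in opposite orders, and this would give a closed walk of cost less than $\Delta$.

Give a walk $W$ the weight $\omega(W)=\prod(z_v/2)$, taken over its vertices with multiplicity. Put $R=\prod_v(1+z_v/2)$. By the previous paragraph, the cheap walks have total weight at most $R-1$.

Now cut an arbitrary walk $W$ into pieces. Take its longest cheap initial segment, start again at the next vertex, and continue. Every piece but the last, together with the arc that follows it, costs at least $\Delta/2$. So there are at most $1+2c(W)/\Delta$ pieces. The pieces determine $W$, and therefore

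$$\sum_W\omega(W)\,R^{-2-2c(W)/\Delta}\le\frac1R\sum_{m\ge1}\Big(\frac{R-1}R\Big)^m<1.$$

By Gibbs' inequality, any random walk $W$ with $n$ steps satisfies

$$H(W)\le\mathbb E\ln\frac1{\omega(W)}+\Big(2+\frac{2\,\mathbb Ec(W)}\Delta\Big)\ln R.$$

Put $S=\sum_vf_v$. Apply this to the stationary Markov chain with initial law $f_v/S$ and transition probabilities $f_e/f_u$. For this chain,

$$H(W)\ge\frac nS\sum_{e=(u,v)}f_e\ln\frac{f_u}{f_e},\quad\mathbb E\ln\frac1{\omega(W)}=\frac{n+1}S\sum_vf_v\ln\frac2{z_v},\quad\mathbb Ec(W)=\frac nSc(f).$$

Multiply by $S/n$, let $n\to\infty$, and use $2\ln R\le\sum_vz_v$. □

### Appendix D.2. Choosing the Weights

Replacing $G$ by $1-G$ and $C$ by a constant minus $C$, with the complementary bounds, preserves the entropy, the gap and the errors. We may thus assume that $k=\kappa$.

Fix an optimal assignment $G^*$ and work in $D(G^*)$. Genericity is not needed in this subsection.

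A cycle has at most $2N_1+2$ arcs, because $|V_1|=N_1+1$. It adds as many pairs to $G^*$ as it removes, so it also has at most $2k$ entry arcs, in addition to at most four hub arcs. Hence it has at most $L$ vertices, of which at most $a+1$ lie in $V_2$.

Call a row or column *idle* if $G^*$ vanishes on it. An idle row can be entered only from $s$, and an idle column can be left only towards $t$. A cycle therefore contains at most one of each. We choose the following weights.

| Vertex | hub | idle row | other row | idle column | other column |
|---|---|---|---|---|---|
| $z_v$ | $1$ | $1/N_1$ | $1$ | $1/N_2$ | $a/b$ |

The rows have total weight at most $a$. Indeed, if none is idle, then $N_1\le k$ and $N_1=a$. Otherwise at most $\min(N_1-1,k)=a-1$ rows are not idle. The columns have total weight at most $a+1$, since at most $b$ of them are not idle. Every cycle satisfies

$$\prod_{v\in\Gamma}z_v^{-1}\le M_U.$$

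If we raise the weight of one column $j_0$ to 1, every cycle through $j_0$ satisfies the same bound with $M_G$ in place of $M_U$. With or without this change, all $z_v\le1$, and $Q=\sum_vz_v\le L+2$.

**Lemma A5.** *Let $f'=\sum_\Gamma\alpha_\Gamma\mathbf 1_\Gamma\le f$ with all $\alpha_\Gamma>0$. Suppose that every cycle in the support of $f'$ costs at least $\Delta$, and that*

$$0<\sum_\Gamma\alpha_\Gamma\le\delta\le\min\big(1,c(f')/\Delta\big).$$

*If, for one of the above choices of weights, $\prod_{v\in\Gamma}z_v^{-1}\le M$ for every $\Gamma$ in the sum, then*

$$\delta\le41\exp\big((2\ln M-\beta\Delta)/L\big).$$

**Proof.** Put $\pi_v=f'_v/\delta$, and split

$$\sum_ef'_e\ln\frac1{f'_e}=\sum_vf'_v\ln\frac1{f'_v}+\sum_{e=(u,v)}f'_e\ln\frac{f'_u}{f'_e}.$$

In the first sum, use $\pi\ln(1/\pi)\le\pi\ln(1/z)+z-\pi$. In the second, use Lemma A4. Since $\ln2<1$ and $\delta\le1$, Lemma A1 gives

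$$(\beta\Delta-Q)\frac{c(f')}{\delta\Delta}\le\sum_v\pi_v\ln\frac1{\delta z_v^2}+Q+4\ln2.$$

The sum on the right has nonnegative terms, and it equals

$$\sum_\Gamma\frac{\alpha_\Gamma}\delta\sum_{v\in\Gamma}\ln\frac1{\delta z_v^2}\le L\ln\frac1\delta+2\ln M.$$

If $\beta\Delta>Q$, then $c(f')\ge\delta\Delta$ yields

$$\beta\Delta\le L\ln(1/\delta)+2\ln M+2Q+4\ln2.$$

This inequality is trivial if $\beta\Delta\le Q$. As $L\ge4$, we have $2Q+4\ln2\le L(3+\ln2)<L\ln41$. □

### Appendix D.3. Bounds on the Energy and on the Entries

As long as the support of $f$ contains a cycle of cost zero, subtract the largest possible multiple of that cycle. The support shrinks at each step. We end with a circulation $\tilde f\le f$ of cost $U_\beta-U^*$. By Lemma A2(i), all cycles in its support cost at least $\Delta$. For a generic instance, $\tilde f=f$.

Put $\tau=(U_\beta-U^*)/\Delta$, and suppose that $\tau>0$. A cycle decomposition of $\tilde f$ has total weight at most $\tau$. Apply Lemma A5 with $\delta=\min(1,\tau)$, $f'=(\delta/\tau)\tilde f$ and $M=M_U$. It gives $\min(1,\tau)\le41\varepsilon_U$.

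Next, let $e_0$ be an entry, in column $j_0$, on which all optimal assignments agree. Suppose that its error $\delta=f_{e_0}$ is positive. By Lemma A2(i), no cycle of cost zero contains $e_0$, so $\tilde f_{e_0}=\delta$. Let $f'$ consist of the cycles through $e_0$ in a decomposition of $\tilde f$. Their total weight is $\delta$, and $c(f')\ge\delta\Delta$. Lemma A5, with $z_{j_0}=1$ and $M=M_G$, gives $\delta\le41\varepsilon_G$. For a generic instance this covers every entry. □

## Appendix E. Proof of Theorem 4: Lower Bounds for Every $k$

By complementation, assume that $k\le N_1N_2/2$. Let $(M,\varepsilon')$ be $(M_G,\varepsilon_G)$ or $(M_U,\varepsilon_U)$, and put $\delta=\varepsilon'/(6+\varepsilon')$. A necklace with $L$ sets has

$$\Lambda\ge2\ln\prod_r|B_r|+L\ln(6/\varepsilon').$$

This exceeds $\beta\Delta$ as soon as

$$\prod_r|B_r|>M/6^{a+1}.\tag{A3}$$

It therefore suffices to find an admissible necklace with $L$ sets that satisfies (A3). For $M=M_G$, it must also contain a single row next to a single column.

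*Case 1: $b\ge2a$.* Here $a<k+1$, so $a=N_1$. Let $w=\lfloor b/(2a)\rfloor\ge b/(4a)$. Since $aw\le\lfloor N_2/2\rfloor$, there are disjoint column sets $J_1,\dots,J_a$ of size $w$ and $J_0$ of size $\lceil N_2/2\rceil$. Take the necklace

$$J_1,\ i_1,\ J_2,\ i_2,\ \dots,\ J_a,\ i_a,\ J_0,\ t.$$

It prescribes $aw\le(k+1)/2\le k$ ones. The number of prescribed zeros is

$$(a-1)w+\lceil N_2/2\rceil\le\lceil N_1N_2/2\rceil\le N_1N_2-k.$$

The product of the sizes is at least $M_U/(2a4^a)$, and $2a4^a<6^{a+1}$. For $M=M_G$, shrink $J_1$ to one column. The product is then at least $M_G/(2a4^{a-1})$.

*Case 2: $b<2a$.* As $b\ge2$, we have $a\ge2$. Put $m=a-1\le\min(k,N_1-1)$. Choose rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$, and let $I,J$ be the sets of remaining rows and columns. Take the necklace

$$j_1,\ i_1,\ s,\ I,\ j_2,\ i_2,\ \dots,\ j_m,\ i_m,\ J,\ t.$$

It prescribes $m\le k$ ones. If $m\ge2$, it prescribes $N_1+N_2-m-2\le N_1N_2/2$ zeros. If $m=1$, it prescribes $(N_1-1)(N_2-1)$ zeros. In that case $k=1$ or $N_1=2$, so $k\le N_2$, and the necklace is again admissible.

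The product of the sizes is

$$(N_1-m)(N_2-m)\ge\frac{N_1N_2}{a^2}\ge\frac{M_U}{a^22^a}>\frac{M_U}{6^{a+1}}.$$

Since $M_G\le M_U$, this necklace serves for both claims. □

## Appendix F. Proof of Theorem 5: Degenerate Problems

Appendix B did not use genericity. Appendix D.3 proves the energy bound for every instance, as well as the bound at entries on which all optimal assignments agree.

For the remaining inequality, decompose the circulation $f$ of $D(\overline G_\infty)$ into cycles. Its cost is $U_\beta-U^*$, and each cycle costs at least $\Delta$ by Lemma A2(ii). The total weight of the cycles, and hence every $f_e$, is at most $(U_\beta-U^*)/\Delta$. Finally, $E_\beta\le1$. □
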